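# Dynamical inverse freezing in the three state random energy model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spin-1 random energy model with a crystal field has a single static freezing transition and no re-entrance. We show that its Metropolis dynamics can nevertheless freeze on heating. For $N$ spins, a fixed initial configuration, and a non-zero crystal or magnetic field, we obtain the energy, the magnetisation and the density of non-zero spins at all times $e^{cN}$, $c>0$. We also obtain the exponential rate of the equilibration time. This rate is non-monotonic in temperature if and only if the crystal field exceeds a threshold, about $2.07$ at zero magnetic field. For a range of $c$, an equilibrated fluid then becomes an aging glass when heated. Below the static transition, aging has two stages. In the second, two independent copies are far from equilibrium, yet occupy the same configuration with a probability whose average over disorder and logarithmic time stays positive.

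## I. Introduction

Derrida's random energy model (REM) [1] is the simplest spin glass with a freezing transition. It is also the standard microscopic setting for Bouchaud's trap picture of aging [2]. For Ising spins in zero field, this picture was established for random hopping dynamics in [3], and the corresponding dynamic phase diagram is given in [4]. For Metropolis dynamics, the exponential rate of the spectral gap was found in [5]. Černý and Wassmer [6] proved convergence of the clock process, and Gayrard [7] proved the arcsine law for the two-time correlation.

Spin-1 glasses such as the Ghatak-Sherrington model [8] can freeze on heating [9]. Inverse dynamical arrest has been computed in mean-field spin-1 models that also have static inverse transitions [10,11]. A window of slow relaxation can also surround a first order transition [12].

Sumedha and Marsili [13] introduced the crystal field random energy model (CREM), in which the variance of an energy level is proportional to its number of non-zero spins. They found one freezing temperature $T_f$ and a non-monotonic density of non-zero spins, but no inverse transition. Above $T_f$ the free energy is analytic.

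Here we ask whether the CREM, left unchanged, can freeze on heating when it is observed for a given length of time. We prove that for Metropolis dynamics on exponential time scales this happens precisely above a threshold crystal field. The transition is sharp, and it lies above $T_f$.

To show this we determine the whole macroscopic relaxation path. Below $T_f$ the path has a stage that is absent from the zero-field results [4,6,7]. In this stage the dynamics is localised, on average over logarithmic time, before it equilibrates. Such localisation is known for the one-dimensional trap model [14,15], while it does not occur in the same model in higher dimensions (see [15]).

Our proofs use the accelerated chain of [6], with the observation made there that this chain does not depend on the depths of isolated traps. We also use the grouping of extreme configurations into clusters, as in [7]. We do not need convergence of a clock process. Instead we compare the dynamics with a truncated Gibbs measure and integrate by parts in the disorder.

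Sec. II defines the dynamics. Sec. III gives the relaxation path, and Sec. IV the inverse transition. The relaxation path is proved in Secs. V and VI. Sec. VII treats memory and localisation, and Sec. VIII lists what remains open.

## II. Model

For $x\in\Omega=\{-1,0,1\}^N$ let $Q(x)=\sum_i x_i^2$ and $M(x)=\sum_i x_i$. The energy of the CREM is

$$H(x)=\Delta Q(x)-hM(x)-V(x).\tag{1}$$

The *depths* $V(x)$ are independent centred Gaussian variables of variance $Q(x)/2$. We fix $\beta=1/T>0$ and assume throughout that $(\Delta,h)\neq(0,0)$.

Write $x\sim y$ if $x$ and $y$ differ at exactly one site. The Metropolis dynamics $X_t$ jumps from $x$ to each $y\sim x$ at rate

$$\min\{1,e^{-\beta(H(y)-H(x))}\}.\tag{2}$$

We observe it at a time $t=t_N$ with $N^{-1}\ln t\to c\in(0,\infty)$. Its macroscopic state is $\xi(X_t)$, where $\xi=(Q,M,V)/N$.

The symbols $P$ and $E$ refer to the dynamics at fixed disorder, with a subscript for the initial condition. The disorder average is $\mathbb E$. Limits of random quantities are in probability as $N\to\infty$, and "whp" means with probability tending to one.

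## III. Effective temperatures and the equilibration time

We need two inverse temperatures, $a$ for the fields and $b$ for the disorder. We have $\mathbb E\sum_x e^{-a(\Delta Q-hM)+bV}=e^{N\phi(a,b)}$ with

$$\phi(a,b)=\ln\left(1+2\cosh(ah)\,e^{-a\Delta+b^2/4}\right).\tag{3}$$

Define the following functions of $(a,b)$:

$$q=1-e^{-\phi},\qquad m=q\tanh(ah),\qquad v=bq/2,$$

$$\Sigma=\phi+a(\Delta q-hm)-bv=s(q,m)-v^2/q.\tag{4}$$

Here $s(q,m)$ is the entropy of one spin with mean $m$ and second moment $q$. Thus $\Sigma$ is the exponential rate of the mean number of configurations with $\xi\approx(q,m,v)$.

The function $\phi$ is strictly convex. Indeed, its Hessian is the covariance matrix of $(hM-\Delta Q,V)$ for one spin under a tilted law, and this vector is not confined to a line.

On the diagonal, $\Sigma(\beta,\beta)$ is the high temperature entropy of [13]. Its derivative is $-\beta\frac{d^2}{d\beta^2}\phi(\beta,\beta)<0$, and it decreases from $\ln3$ to $-\infty$. Its zero is $\beta_f=1/T_f$.

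The effective temperatures at time $t$ minimise

$$D(a,b)=\frac{\beta}{a}\phi(a,b)+\left(1-\frac ba\right)c,\qquad 0\le b\le a\le\beta,\quad a>0.\tag{5}$$

In the variables $(1/a,b/a)$ the first term is a perspective transform of $\phi$, so $D$ is strictly convex. Its partial derivatives in these variables are $\beta\Sigma$ and $\beta v-c$, and $D\to\infty$ as $a\to0$. Hence the minimiser exists, is unique, has $b>0$, and is characterised by

$$\Sigma\ge0,\ \text{with equality if } a<\beta;\qquad \beta v\le c,\ \text{with equality if } b<a.\tag{6}$$

From now on $a,b,q,m,v,\Sigma$, written without arguments, refer to this minimiser. By Eq. (6),

$$\psi(c):=\min D-\phi(\beta,0)=\Sigma-\beta(\Delta q-hm)+\beta v-\phi(\beta,0).\tag{7}$$

Since $(\beta,0)$ is not the minimiser, $I(c):=c-\psi(c)>0$. The function $\psi$ is a minimum of affine functions of $c$, and $1-b/a$ is a supergradient at $c$. Therefore

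$$I(c_2)-I(c_1)=\int_{c_1}^{c_2}\frac ba\,dc.\tag{8}$$

If $a=b$, Eq. (6) forces $a=\bar\beta:=\min(\beta,\beta_f)$. So $a=b$ exactly when $c\ge c_{\rm eq}$, where

$$c_{\rm eq}(\beta)=\beta v(\bar\beta,\bar\beta)=\frac{\beta\bar\beta}{2+\operatorname{sech}(\bar\beta h)\,e^{\bar\beta\Delta-\bar\beta^2/4}}.\tag{9}$$

Next we find when $a=\beta$. Both $q(\beta,b)$ and $v(\beta,b)$ increase with $b$, and $s(q,q\tanh\beta h)/q$ decreases with $q$ by concavity. Thus $\Sigma(\beta,b)/q(\beta,b)$ is strictly decreasing in $b$. If $\beta\le\beta_f$ it is positive for $b<\beta$, so $a=\beta$ for every $c$.

If $\beta>\beta_f$ it has one zero $b_*\in(0,\beta)$. Put $c_{\rm loc}=\beta v(\beta,b_*)$. Then $a=\beta$ exactly when $c\le c_{\rm loc}$. At $c=c_{\rm loc}$ we have $b<a$, so $c_{\rm loc}<c_{\rm eq}$.

Setting $c_{\rm loc}=c_{\rm eq}$ for $\beta\le\beta_f$, we get four phases.

| Phase | Region | Effective temperatures | $\Sigma$ |
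|---|---|---|---|
| Fluid | $c>c_{\rm eq}$, $T>T_f$ | $b=a=\beta$ | positive |
| Equilibrium glass | $c>c_{\rm eq}$, $T<T_f$ | $b=a=\beta_f$ | zero |
| Delocalised aging | $c<c_{\rm loc}$ | $b<a=\beta$ | positive |
| Localised aging | $c_{\rm loc}<c<c_{\rm eq}$ | $b<a<\beta$ | zero |

In both aging phases $\beta v=c$, so the Arrhenius time $e^{\beta vN}$ grows with the age of the system.

We call an initial law *admissible* in either of two cases:

- It is concentrated on a configuration $x_0=x_0(N)$ that does not depend on the disorder.
- It is the Gibbs measure of $H$ at some $\beta'\le\beta_f$ with $v(\beta',\beta')<v$.

**Theorem 1.** *For an admissible initial law, $\xi(X_t)\to(q,m,v)$. In particular $H(X_t)/N\to\Delta q-hm-v$. At fixed disorder, consider the total variation distance between the law of $X_t$ and the Gibbs measure. It tends in probability to $1$ if $c<c_{\rm eq}$, and to $0$ if $c>c_{\rm eq}$.*

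The proof is in Secs. V and VI.

## IV. The inverse transition

**Theorem 2.** *For each $h$ there is a finite $\Delta_c(h)\ge2$ with the following properties.*

*(i) If $\Delta\le\Delta_c(h)$, then $c_{\rm eq}$ is strictly increasing in $\beta$.*

*(ii) If $\Delta>\Delta_c(h)$, there are $\beta<\beta'<\beta_f$ with $c_{\rm eq}(\beta')<c_{\rm eq}(\beta)$. Let $c$ lie strictly between these values. From a fixed configuration, the dynamics equilibrates by time $t$ at $\beta'$ but not at $\beta$. If the equilibrium fluid at $\beta'$ is heated to $\beta$, it is in the delocalised aging phase a time $t$ later.*

*(iii) If $h=0$ and $\Delta>\Delta_c(0)$, then $c_{\rm eq}$ decreases on exactly one interval $(\beta_-,\beta_+)$, and $\beta_+<\beta_f$. For $c_{\rm eq}(\beta_+)<c<c_{\rm eq}(\beta_-)$, the equation $c_{\rm eq}(\beta)=c$ has exactly three roots $\beta_1<\beta_2<\beta_3$, with $\beta_2<\beta_f$. The aging region is $(\beta_1,\beta_2)\cup(\beta_3,\infty)$.*

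*Proof.* The function $c_{\rm eq}$ is continuous, tends to $0$ as $\beta\to0$, and is linear and increasing for $\beta\ge\beta_f$. For $\beta<\beta_f$, Eq. (9) gives

$$\frac{d\ln c_{\rm eq}}{d\ln\beta}=-\big(1-q(\beta,\beta)\big)\,g(\beta),$$

$$g(\beta)=\beta\left(\Delta-h\tanh\beta h-\frac\beta2\right)-2-4\cosh(\beta h)\,e^{-\beta\Delta+\beta^2/4}.\tag{10}$$

If $g(\beta)\ge0$, the bracket in Eq. (10) is positive. Then $\Sigma(\beta,\beta)>0$ by Eq. (4), so $\beta<\beta_f$ holds automatically.

Now $g$ is continuous and increasing in $\Delta$. It is negative for all $\beta>0$ when $\Delta\le2$, and it tends to infinity with $\Delta$. So the set of $\Delta$ for which $g$ is positive somewhere is a half-line $(\Delta_c(h),\infty)$. Outside this set $g\le0$, with isolated zeros by analyticity. This proves (i).

Part (ii) follows from Theorem 1. The Gibbs measure at $\beta'$ is admissible because $v(\beta',\beta')=c_{\rm eq}(\beta')/\beta'<c/\beta=v$.

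For $h=0$, the function $g$ is strictly concave in $\beta$ and is negative near $0$ and $\infty$. It is therefore positive on a single interval, which proves (iii). ∎

Solving $g=g'=0$ numerically gives $\Delta_c(0)\approx2.07$. As an example take $h=0$, $\Delta=3$ and $c=0.02$. The system is a fluid above $T\approx3.38$ and ages between $3.38$ and $0.436$. It is a fluid again between $0.436$ and $T_f\approx0.158$. It is an equilibrium glass from there to $T\approx0.040$, and it ages at lower temperatures.

## V. The accelerated dynamics

Let $\nu_x=e^{-\beta(\Delta Q-hM)-N\phi(\beta,0)}$, which is a product probability measure. Put $\tau_x=e^{\beta V(x)}$, $\bar\tau_x=\max(\tau_x,1)$ and

$$\pi_x=\kappa\nu_x\min(\tau_x,1),\qquad \mu_x=\kappa\nu_x\tau_x=\pi_x\bar\tau_x,\qquad k_{xy}=\min(\mu_x,\mu_y)\,1_{x\sim y}.$$

The constant $\kappa\ge1$ makes $\pi$ a probability measure. The Gibbs measure is $\mu/\mu(\Omega)$, and $X$ has rates $k_{xy}/\mu_x$.

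Following [6], let $Y$ be the chain with rates $k_{xy}/\pi_x$. It is reversible for $\pi$, with Dirichlet form $\mathcal E(f)=\sum_{\{x,y\}}k_{xy}(f(x)-f(y))^2$. The two chains are related by

$$X_{S(u)}=Y_u,\qquad S(u)=\int_0^u\bar\tau(Y_{u'})\,du'.$$

Call $x$ *extreme* if $|V(x)|>N^{3/4}$, and *ordinary* otherwise. A *cell* is a connected component of the extreme configurations, or a single ordinary configuration. With $n=\lceil2\sqrt N\rceil$, let $G$ be the event that:

- $\kappa\le4$ and $\max_x|V(x)|\le2N$;
- every cell, and every ball of radius $4$, contains fewer than $n$ extreme configurations.

The event $G$ holds whp. First, $1/\kappa\ge\nu(V\ge0)$, which has mean at least $1/2$ and variance at most $\max\nu_x\to0$. The bound on $|V|$ fails with probability at most $2\cdot3^Ne^{-4N}$. Finally, a configuration is extreme with probability at most $2e^{-\sqrt N}$, and it lies in at most $(2N)^{2n}$ connected sets of size $n$. So the last condition fails with probability at most $2\cdot3^N(2N+1)^{4n}(2e^{-\sqrt N})^n\to0$.

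Below, $N$ is large and $\Lambda$ stands for $e^{CN^{3/4}}$. The constant $C=C(\beta,\Delta,h)$ may change from line to line.

**Lemma 1.** *There is a deterministic $\gamma=1/\Lambda$ such that the following hold on $G$, with $\sigma=N^2/\gamma$.*

*(a) $\mathcal E(f)\ge\gamma\operatorname{Var}_\pi f$ for all $f$, and $|P_x(Y_\sigma=y)/\pi_y-1|\le e^{-N}$ for all $x,y$.*

*(b) $P_\pi(Y\text{ visits }y\text{ by time }u)\le\Lambda(1+u)\nu_y$ for all $y,u$.*

*(c) From any start, the expected number of distinct configurations visited by $Y$ up to time $\sigma$ is at most $\Lambda$.*

*Proof.* The ratio $\nu_x/\nu_y$ is bounded for $x\sim y$. Hence, for $x\sim y$,

$$k_{xy}\ge\pi_x/\Lambda\ \text{ if } y \text{ is ordinary},\qquad k_{xy}\le\Lambda\pi_x\ \text{ if } x \text{ or } y \text{ is ordinary}.\tag{11}$$

(a) We reroute paths, as in [5,6]. Let $\hat x=x$ if $x$ is ordinary, and otherwise let $\hat x$ be an ordinary neighbour of $x$. Using $\pi\le4\nu$ and the Efron-Stein inequality for the product measure $\nu$,

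$$\operatorname{Var}_\pi f\le2\sum_x\pi_x\big(f(x)-f(\hat x)\big)^2+8\sum_x\sum_{y\sim x}\nu_x\big(f(\hat x)-f(\hat y)\big)^2.$$

The first sum is at most $\Lambda\mathcal E(f)$ by Eq. (11).

For the second, take a shortest path from $\hat x$ to $\hat y$. It changes at most three sites. For each other site $i$, make a copy of the path with spin $i$ set to a fixed different value. There are at least $N-3$ copies, they are disjoint, and they lie within distance $4$ of $\hat x$. So one of them has no extreme configuration.

Thus $\hat x$ and $\hat y$ are joined by an ordinary path of length at most $5$, within distance $5$ of $x$. Its edges have $k\ge\nu_x/\Lambda$, and each edge is used by at most $(2N+1)^6$ pairs $(x,y)$. By Cauchy-Schwarz the second sum is also at most $\Lambda\mathcal E(f)$.

The spectral bound $|P_x(Y_\sigma=y)/\pi_y-1|\le e^{-\gamma\sigma}/\min\pi$, with $\min\pi\ge e^{-CN}$, completes (a).

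(b) Let $K$ be the cell of $y$. It is connected and has fewer than $n$ elements, so $\pi(K)\le\Lambda\nu_y$. Every edge between two cells has an ordinary end. By Eq. (11), the stationary chain therefore enters $K$ at mean rate at most $\Lambda\pi(K)$. To visit $y$ it must start in $K$ or enter $K$.

(c) By Eq. (11), $Y$ changes cell at rate at most $\Lambda$. Each cell has fewer than $n$ elements. ∎

## VI. Relaxation and the truncated Gibbs measure

For $B\subset\Omega$ define

$$Z_t(B)=\kappa\sum_{x\in B}\nu_x\min(\tau_x,t)=\sum_{x\in B}\pi_x\min(\bar\tau_x,t),\qquad Z_t=Z_t(\Omega)\le t.$$

For $\varepsilon>0$ let

$$A_\varepsilon=\{x:\ |\xi(x)-(q,m,v)|_\infty<\varepsilon,\ \ V(z)<\varepsilon N\text{ for all }z\sim x\}.$$

**Lemma 2.** *We have $N^{-1}\ln Z_t\to\psi(c)$. For each $\varepsilon>0$ there is $\delta>0$ such that $Z_t(A_\varepsilon^c)\le e^{-\delta N}Z_t$ whp.*

*Proof.* Choose possible values $Q,M$ with $(Q,M)/N\to(q,m)$, and let $0<\eta<v$. The number of configurations with these values and with $V\ge(v-\eta)N$ is binomial. Its mean is exponentially larger than $e^{N\Sigma}\ge1$, so whp it exceeds $e^{N\Sigma}$. Since $\beta v\le c$, Eq. (7) gives $N^{-1}\ln Z_t\ge\psi-\beta\eta-o(1)$ whp.

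For the upper bounds, use $\min(\tau,t)\le\tau^{b/a}t^{1-b/a}$ and the subadditivity of the power $a/\beta\le1$. For $B=\Omega$ or $B=A_\varepsilon^c$, Eq. (3) gives

$$\mathbb E\,\big(Z_t(B)/\kappa\big)^{a/\beta}\le e^{N\psi a/\beta+o(N)}\,\hat P(x\in B).$$

Under the tilted law $\hat P$, the spins of $x$ are i.i.d. with mean $m$ and second moment $q$. Given $x$, the depth $V(x)$ is Gaussian with mean $bQ/2$ and variance $Q/2$. The other depths keep their law. By Hoeffding's inequality and Gaussian tails, $\hat P(x\notin A_\varepsilon)$ is exponentially small. Markov's inequality and the lower bound complete the proof. ∎

On $G$ the truncation has no effect when $c>2\beta$. Taking $c$ large in Lemma 2, we see that the Gibbs measure concentrates on the set $A_\varepsilon$ belonging to $a=b=\bar\beta$. We also recover $\sum_xe^{-\beta H(x)}=e^{N\phi(\beta,\beta)+o(N)}$ for $\beta\le\beta_f$, as in [13].

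We first study $X$ started from $\pi$, and write $p_t(y)=P_\pi(X_t=y)$. Let $\zeta$ be an independent exponential time of mean $t$. Define

$$f(x)=E_xS^{-1}(\zeta)=E_x\int_0^\infty e^{-S(u)/t}du,\qquad U(t)=\sum_x\pi_xf(x).$$

Let $\mathsf L$ be the symmetric matrix of the form $\mathcal E$. The Feynman-Kac formula gives

$$f=\Gamma\pi,\qquad \Gamma=\big(\mathsf L+t^{-1}\operatorname{diag}\mu\big)^{-1}.\tag{12}$$

**Lemma 3.** *We have $N^{-1}\ln U(t)\to I(c)$. On $G$, for every $B\subset\Omega$,*

$$p_t(B)\le\Lambda\sqrt{Z_t(B)/Z_t}.\tag{13}$$

*In particular $p_t(A_\varepsilon)\to1$.*

*Proof.* We work on $G$. Put $W=\bar\tau/t$. By Eq. (12) and Lemma 1(a),

$$U=\mathcal E(f)+\sum_y\pi_yW_yf(y)^2\ge\sum_y\pi_y\left[\gamma(f(y)-U)^2+W_yf(y)^2\right].$$

Each bracket is at least $U^2W_y/(1+W_y/\gamma)$. Hence

$$\frac t{U(t)}\ge\sum_y\frac{\mu_y}{1+\bar\tau_y/(\gamma t)}\ge\frac\gamma2Z_t.\tag{14}$$

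In the other direction, apply Lemma 1(b) to the configurations with $\tau>t$, and Markov's inequality to the rest of the clock. This gives

$$P_\pi(S(u)\ge\zeta)\le\Lambda(1+u)\,\nu(\tau>t)+\frac ut\,\mu(\tau\le t)\le\Lambda(1+u)\frac{Z_t}t.$$

Take $u=t/(4\Lambda Z_t)$ with this last $\Lambda$. Whp $u\ge1$, because $I(c)>0$. The probability is then at most $1/2$, so $U\ge u/2$. With Eq. (14) and Lemma 2, this proves the first claim.

Now put $J(r)=\sum_yp_r(y)^2/\mu_y$. The semigroup of $X$ is a self-adjoint contraction on $L^2(\mu)$, and $\pi/\mu=1/\bar\tau$. So $J$ is non-increasing, and $J(r)=E_\pi[1/\bar\tau(X_{2r})]$. Since $S^{-1}(r)=\int_0^r dr'/\bar\tau(X_{r'})$, for every $t'>0$ we get

$$U(t')=\int_0^\infty e^{-r/t'}J(r/2)\,dr\ge t'\big(1-e^{-2t/t'}\big)J(t).\tag{15}$$

With $t'=t$, Eqs. (14) and (15) give $J(t)\le\Lambda/Z_t$. By Cauchy-Schwarz,

$$p_t(B\cap\{\tau\le t\})\le\sqrt{J(t)Z_t(B)}\le\Lambda\sqrt{Z_t(B)/Z_t}.$$

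For the rest of $B$, use $E_\pi S^{-1}(t)\le eU(t)$ and Lemma 1(b). For every $u>0$,

$$p_t(B\cap\{\tau>t\})\le\frac{eU(t)}u+\Lambda(1+u)\frac{Z_t(B)}t.$$

Choosing $u=t/\sqrt{Z_tZ_t(B)}\ge1$ and using Eq. (14) proves Eq. (13). ∎

**Lemma 4.** *Let $X$ have an admissible initial law, and let $X'$ start from $\pi$. There is a coupling, not depending on $t$, under which $P(X_t\ne X'_t)\to0$.*

*Proof.* Put $v'=0$ for a fixed start and $v'=v(\beta',\beta')$ for a Gibbs start. Fix $0<\varepsilon<(v-v')/3$. In both cases $V(X_0)\le(v'+\varepsilon)N$ whp.

Let $\mathcal B$ be the event that, by time $\sigma$, the chain $Y$ visits some $z\ne Y_0$ with $V(z)>\varepsilon N$. The rates of $Y$ do not involve $\kappa$. We can therefore generate $Y$ by revealing each depth only when the chain first reaches a neighbour of that configuration. Given the past, each new depth exceeds $\varepsilon N$ with probability at most $e^{-\varepsilon^2N}$. Split according to whether $Y$ visits more than $\ell=\lceil e^{\varepsilon^2N/2}\rceil$ configurations. Lemma 1(c) gives

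$$\mathbb E\big[1_GP_x(\mathcal B)\mid V(x)\big]\le\Lambda/\ell+2N\ell e^{-\varepsilon^2N}\le e^{-\varepsilon^2N/3}.$$

So $P(\mathcal B)\to0$ for a fixed start. For a Gibbs start, multiply by $e^{-\beta'H(x)}$, take the mean and sum over $x$. The result is at most $e^{N\phi(\beta',\beta')-\varepsilon^2N/3}$, while the partition function is $e^{N\phi(\beta',\beta')+o(N)}$. Again $P(\mathcal B)\to0$.

Thus whp $S(\sigma)\le t_0:=\sigma e^{\beta(v'+\varepsilon)N}$. Also $t_0=o(t)$, since $\beta v\le c$.

Let $Y'$ be the accelerated chain of $X'$. By Lemma 1(a), we can arrange that $Y'_u=Y_{\sigma+u}$ for all $u$, except with probability $e^{-N}$. Then $X_t=X'_{t-S(\sigma)}$.

By Lemma 3, $X'_{t-t_0}\in A_\varepsilon$ whp. The total jump rate from a configuration of $A_\varepsilon$ is at most $CNe^{-\beta(v-2\varepsilon)N}=o(1/t_0)$. So whp $X'$ is constant on $[t-t_0,t]$. ∎

*Proof of Theorem 1.* By Lemma 4 we may start from $\pi$. Lemma 3 then gives $\xi(X_t)\to(q,m,v)$.

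If $c<c_{\rm eq}$, the variable $\beta V/N$ concentrates at $c$ under $p_t$, and at $c_{\rm eq}$ under the Gibbs measure. The distance therefore tends to $1$.

If $c>c_{\rm eq}$, take $t'=t/N$ and $\beta\varepsilon<c-c_{\rm eq}$. Then $\bar\tau=o(\gamma t')$ uniformly on $A_\varepsilon$, and $\mu(A_\varepsilon)/\mu(\Omega)\to1$. The first inequality in Eq. (14) gives $t'/U(t')\ge(1-o(1))\mu(\Omega)$. By Eq. (15), $\mu(\Omega)J(t)\le1+o(1)$. Hence

$$\Big(\sum_y\big|p_t(y)-\mu_y/\mu(\Omega)\big|\Big)^2\le\mu(\Omega)J(t)-1\to0.\qquad∎$$

## VII. Memory and localisation

Two quantities distinguish the phases:

$$R(t)=\frac1t\int_0^tP(X_r=X_t)\,dr,\qquad \Pi(t)=\sum_yP_{x_0}(X_t=y)^2.$$

The memory $R$ is the mean fraction of its past that the system has spent in its present configuration. The participation ratio $\Pi$ is the probability that two independent copies, in the same disorder, coincide at time $t$.

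**Theorem 3.** *(i) For an admissible initial law, $\mathbb ER(t)\to1-b/\beta$.*

*(ii) For a fixed start, $\Pi(t)\to0$ if $\Sigma>0$.*

*(iii) For a fixed start and $0<c_1<c_2<\infty$,*

$$\liminf_{N\to\infty}\int_{c_1}^{c_2}\mathbb E\,\Pi(e^{cN})\,dc\ \ge\ \int_{c_1}^{c_2}\left(\frac ba-\frac b\beta\right)dc.\tag{16}$$

By (i), the memory vanishes in the fluid and is positive in the other three phases. It is thus an order parameter for the inverse transition. For the aging zero-field Ising REM, the analogue of (i) follows by integrating the arcsine law of [7].

The integrand on the right of Eq. (16) is positive for $c_{\rm loc}<c<c_{\rm eq}$. This interval is non-empty at every $T<T_f$. By Theorem 1, the configurations on which the copies meet there have vanishing total Gibbs weight.

*Proof.* By Lemma 4 and dominated convergence, we may start from $\pi$ in all three parts.

*Part (ii).* For $y\in A_\varepsilon$, Eq. (7) gives $Z_t(\{y\})\le e^{N(\psi-\Sigma+O(\varepsilon))}$ on $G$. For small $\varepsilon$, Eq. (13) yields $\max_{A_\varepsilon}p_t\to0$. Also $\Pi(t)\le\max_{A_\varepsilon}p_t+p_t(A_\varepsilon^c)$.

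*Integration by parts.* Fix $0<\varepsilon<\min(q,v)/4$. Let $\chi$ be the piecewise linear function equal to $1$ on $[v-\varepsilon,v+\varepsilon]$ and to $0$ outside $[v-2\varepsilon,v+2\varepsilon]$. Put

$$\chi_y=\chi\big(V(y)/N\big)\,1\big\{|Q(y)/N-q|<\varepsilon,\ |M(y)/N-m|<\varepsilon,\ V(z)<\varepsilon N\ \forall z\sim y\big\}.$$

Then $\chi_y=1$ for $y\in A_\varepsilon$. On the support of $\chi_y$ we have $\tau_y>1$ and $\mu_y>\mu_z$ for all $z\sim y$. Varying $V(y)$ there leaves $\kappa$, $\pi$, $k$ and the law of $Y$ unchanged. With $\partial_y=\partial/\partial V(y)$, we have $\partial_y\mu_z=\beta\mu_y1_{z=y}$.

Suppose that $F_y\ge0$ are functions of the disorder with $\sum_yF_y=1$ and $\mathbb E\sum_{y\in A_\varepsilon}F_y\to1$ for every $\varepsilon$. Suppose also that, on the support of $\chi_y$, the function $F_y$ is absolutely continuous in $V(y)$ with $\partial_yF_y=\beta\tilde F_y$, where $0\le\tilde F_y\le F_y$ everywhere. Gaussian integration by parts gives

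$$\mathbb E\sum_y\frac{2V(y)}{Q(y)}\chi_yF_y=\beta\,\mathbb E\sum_y\chi_y\tilde F_y+\mathbb E\sum_yF_y\,\partial_y\chi_y.$$

The last term is at most $1/(\varepsilon N)$ in modulus. On the support of $\chi_y$ we have $2V/Q=b+O(\varepsilon)$. Letting $N\to\infty$ and then $\varepsilon\to0$, we get

$$\mathbb E\sum_y\tilde F_y\to b/\beta.\tag{17}$$

*Part (i).* Let $w_y=t^{-1}\int_0^t1\{X_r=y\}\,dr$ and $F_y=E_\pi w_y$. The concentration hypothesis follows from Lemma 3 at times proportional to $t$, by dominated convergence.

Fix the path of $Y$ and vary $\tau_y$. Then $w_y$ is continuous and piecewise linear in $\tau_y$. On a piece where $X_t\ne y$, the quantity $tw_y$ is $\tau_y$ times a fixed local time of $Y$. On a piece where $X_t=y$, it is $t$ minus the fixed time spent elsewhere. Thus

$$\partial_yw_y=\beta w_y1\{X_t\ne y\}$$

almost everywhere. Hence $\tilde F_y=E_\pi[w_y1\{X_t\ne y\}]$ and $\sum_y\tilde F_y=1-R(t)$. Eq. (17) proves (i).

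*Part (iii).* The resolvent of $X$ gives $P_x(X_\zeta=y)=\Gamma_{xy}\mu_y/t$. So

$$\rho_y:=P_\pi(X_\zeta=y)=f(y)\mu_y/t.$$

On the support of $\chi_y$ we have $\partial_y\Gamma_{xz}=-\beta\Gamma_{xy}\Gamma_{yz}\mu_y/t$. It follows that $\partial_y\rho_y=\beta\rho_yP_y(X_\zeta\ne y)$. As in part (i), $F=\rho$ satisfies the concentration hypothesis. Eq. (17) gives

$$\mathbb E\sum_y\rho_yP_y(X_\zeta\ne y)\to b/\beta.\tag{18}$$

We now compare this with the growth of $U$. Differentiating $U=\pi^{\mathsf T}\Gamma\pi$ in $t$ gives

$$\frac{d\ln U}{d\ln t}=\sum_y\rho_y\frac{f(y)}U.\tag{19}$$

Let $\theta_y=P_y(S(\sigma)<\zeta)$. Use the Markov property of $Y$ at time $\sigma$, the lack of memory of $\zeta$, and Lemma 1(a). On $G$ we obtain

$$\max f\le\sigma+(1+e^{-N})U,\qquad f(y)\le\sigma+\theta_y\max f,$$

$$P_y(X_\zeta=y)\le1-\theta_y+(1+e^{-N})\rho_y.$$

Eliminating $\theta_y$ and inserting the result in Eq. (19),

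$$\frac{d\ln U}{d\ln t}\le\sum_y\rho_yP_y(X_\zeta\ne y)+\sum_y\rho_y^2+\frac{2\sigma}U+2e^{-N}.$$

Put $t=e^{cN}$ and integrate over $c\in[c_1,c_2]$. By Lemma 3 and Eq. (8), the integral of the left side tends to $\int(b/a)\,dc$. The last two terms tend to zero uniformly, because $U$ is increasing and $I(c_1)>0$. The two sums are non-negative, so we may take their disorder average and use Eq. (18). This gives

$$\liminf_{N\to\infty}\int_{c_1}^{c_2}\mathbb E\sum_y\rho_y^2\,dc\ge\int_{c_1}^{c_2}\left(\frac ba-\frac b\beta\right)dc.$$

Finally, $\rho_y=\int_0^\infty e^{-r}p_{rt}(y)\,dr$. Jensen's inequality gives $\sum_y\rho_y^2\le\int_0^\infty e^{-r}\Pi(rt)\,dr$. Since $0\le\Pi\le1$, replacing $\Pi(re^{cN})$ by $\Pi(e^{cN})$ changes its integral over $c$ by at most $|\ln r|/N$. This proves Eq. (16). ∎

## VIII. Discussion

Above $T_f$ the equilibration time is $\exp(Nq/2T^2+o(N))$, where $q$ is the equilibrium density of non-zero spins. The factor $q$ comes from the defining feature of the CREM, a variance proportional to $Q$. At large $\Delta$, heating creates non-zero spins and so deepens the traps that carry the Gibbs measure. For $\Delta>\Delta_c(h)$ there is a temperature range in which this outweighs the gain in thermal activation. The static crossover found in [13] then produces a sharp dynamical inverse transition. Its location depends on the observation exponent $c$, and it is not a singularity of the free energy.

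Below $T_f$, the traps at the density and magnetisation favoured by the dynamics run out at $c_{\rm loc}$. The system then moves along the boundary $\Sigma=0$ towards the equilibrium glass. This stage needs a field, since for $\Delta=h=0$ the function $\phi$ does not depend on $a$ and the formulas give $c_{\rm loc}=c_{\rm eq}$.

Our localisation result is a lower bound averaged over disorder and over $\ln t$. We have not determined the limit of $\Pi$ at a single time in the localised aging phase, or the full two-time correlation function. The total variation distance at $c=c_{\rm eq}$ also remains open.
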